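# The Superlinear Cost of Sources in Convex Blind Demixing of Diffused Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind demixing on graphs seeks to separate $R$ signals from their sum, each generated by diffusing $S$ unknown seeds through an unknown $L$-tap filter on its own $N$-node graph. In classical demixing with random encoders, convex programs need a number of observations nearly linear in $R$. We show that this can fail on graphs, because the zeroth tap of every graph filter is the same operator. We consider noiseless data, fixed $L$, disjoint seed sets with comparable amplitudes, and independent dense random graphs, such as Erdős–Rényi graphs with fixed edge probability. For Gaussian taps in the Chebyshev basis, the standard nuclear plus $\ell_{2,1}$ program with the best common weights has a recovery threshold of exact order $N\asymp SR^{(L+3)/(L+1)}$. Among all convex penalties invariant under signed permutations of the nodes and rotations of the taps, even those chosen with knowledge of the solution, the best threshold is $N\asymp SR^{(L+1)/L}$. For filters close to the identity, both thresholds become $SR^2$. The lower bounds also hold in the monomial basis. Finally, a convex program that gives up the rotation invariance succeeds with $O(RS\log R)$ nodes.

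## I. Introduction

Many network processes start at a few nodes and spread along edges. Graph signal processing models the result as a sparse input passed through a graph filter, that is, a polynomial of the adjacency or Laplacian matrix. When several processes run on different graphs over the same nodes and only their sum is recorded, recovering the inputs and filters is a blind demixing problem.

Iglesias Garcia, Segarra and Marques [1] formulated this problem and proposed a convex program that combines the nuclear and $\ell_{2,1}$ norms. Their guarantee concerns a simplified program and rests on two idealizations: the seed locations are known, and the rows of each graph Fourier matrix are resampled at random. Both conceal the fact that all $R$ filters contain a multiple of the *same* matrix, the identity. We ask how much can be guaranteed without them.

**Contributions.** We treat independent dense random graphs, fixed $L$, and unknown disjoint supports.

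1. Theorem 1 is a lower bound on $N$ for every convex penalty with the symmetries of the program in [1]. It is governed by an explicit index of how close the filters are to the identity. It assumes comparable seed amplitudes, zeroth taps that are not negligible on average, and an index exceeding a constant multiple of $\log R$.
2. Theorem 2 matches this bound up to a constant factor, with no logarithmic loss, when the taps are expressed in the Chebyshev basis. Corollary 1 derives the exponents in the abstract.
3. Two constructions avoid the bound. Merging the zeroth taps gives recovery with $O(RS\log R)$ nodes. For $L=2$, suitably correlated graphs need only $O(RS)$ nodes, so similar graphs can be polynomially easier to demix than independent ones.

**Related work.** The resampling model originates in the single-source analysis of [2]. Ye and Mateos [3] avoid it, but observe many outputs of one filter.

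In classical demixing with Gaussian encoders, Ling and Strohmer [4] proved a sufficient condition quadratic in $R$. Jung, Krahmer and Stöger [5] reduced it to linear, up to logarithms. The closest result to our setting is Flinth's [6], where $\ell_{2,1}$ minimization handles unknown supports with $RSL$ observations, up to logarithms. A recent guarantee for modulated inputs is again quadratic, and its authors suggest that it can be made linear [7]. Our results show that on graphs a quadratic dependence can be necessary. The lower bounds for combinations of norms in [8], [9] compare a combination with its best constituent and do not capture this effect.

The $\ell_{2,1}$ program below is a latent group Lasso [10] in which $R$ groups share one coordinate. For Gaussian matrices, [11] states a measurement bound independent of the overlaps; Theorem 1 excludes such a bound for diffusion dictionaries. Estimates for related norms that depend on the overlap or on the signal appear in [12], [13].

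The proofs borrow the atomic norm viewpoint [14], Cover's counting argument [15], a block-splitting tail estimate in the style of [16], and the passage from concentration to weighted restricted isometries [17], [18].

**Paper outline.** Sections II and III set up the model and the relaxations. Section IV states the thresholds, and Section V gives the constructions. The main proofs are in the Appendix.

**Notational conventions.** $Z[v]$ is row $v$ of $Z$, and $\|Z\|_{2,1}=\sum_v\|Z[v]\|$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ the nuclear norm. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $L$, the edge-weight law, and the parameters $\Gamma,\theta$ below.

## II. Graph Filters and Their Common Tap

Let $R,L\ge2$, and let $A_1,\dots,A_R\in\mathbb R^{N\times N}$ be known symmetric shift operators. We expand filters in the rescaled Chebyshev polynomials
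$$p_0(t)=1,\qquad p_1(t)=t,\qquad p_{l+1}(t)=t\,p_l(t)-p_{l-1}(t).$$
These are orthonormal for the semicircle law on $[-2,2]$, which is the limiting spectrum of the graphs considered below. They play the role of the orthonormalized filter basis in the analysis of [1]. For $L=2$ they are the monomials.

The observation is
$$y=\sum_{i=1}^R\sum_{l=0}^{L-1}h_{il}\,p_l(A_i)\,x_i. \tag{1}$$
The input $x_i$ has support $\Omega_i$, and $\Omega=\bigcup_i\Omega_i$. We fix the scale by $\|h_i\|=1$ and define the *diffusion strength*
$$\delta_i=\sqrt{1-h_{i0}^2}.$$
A filter with small $\delta_i$ has most of its coefficient energy in the identity tap, which carries no information about the graph that was used.

## III. Convex Demixing with Multiple Graphs

Put $Z_i^\star=x_ih_i^\top$. Then (1) reads $y=\mathcal M(Z^\star)$, where $\mathcal M(Z)=\sum_{j,l}p_l(A_j)Z_je_l$. We study programs
$$\min_Z F(Z)\quad\text{subject to}\quad \mathcal M(Z)=y, \tag{2}$$
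and say that $F$ *succeeds* if $Z^\star$ is the unique minimizer. The penalty proposed in [1] is
$$F(Z)=\sum_i\eta_i\|Z_i\|_*+\sum_i\beta_i\|Z_i\|_{2,1}. \tag{3}$$

### A. Invariant penalties

Let $\Pi$ range over signed $N\times N$ permutation matrices and $O$ over orthogonal $L\times L$ matrices. We use two classes of penalties.

- $\mathcal F_1$ consists of the sums $\sum_if(Z_i)$, where $f$ is a norm satisfying $f(\Pi ZO)=f(Z)$.
- $\mathcal F_2$ consists of all real-valued convex $F$ satisfying $F(\Pi_1Z_1O_1,\dots,\Pi_RZ_RO_R)=F(Z)$.

The class $\mathcal F_1$ contains (3) with common weights, the default choice in [1]. It also contains the penalty built from the atomic norm of row-sparse rank-one matrices [13]. The larger class $\mathcal F_2$ contains (3) with arbitrary nonnegative weights, as well as penalties that couple the sources.

### B. The merged operator

Write $Z_j[v]=(a_{jv},u_{jv})$ with $u_{jv}\in\mathbb R^{L-1}$. Let $U_j$ have rows $u_{jv}$ and columns indexed by $1,\dots,L-1$, and put $w_v=\sum_ja_{jv}$. Then $\mathcal M(Z)$ depends only on the vector $z=(w,U_1,\dots,U_R)$:
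$$\mathcal M(Z)=\Phi z:=w+\sum_{j=1}^R\sum_{l=1}^{L-1}p_l(A_j)U_je_l. \tag{4}$$
The *blocks* $z_b$ of $z$ are the scalars $w_v$ and the vectors $u_{jv}$. There are $N(R+1)$ of them.

## IV. Thresholds for Exact Demixing

### A. Assumptions and scope

**Assumption 1 (A1).** Each $A_j$ has zero diagonal. The entries above the diagonals, over all $j$, are independent copies of $\xi/\sqrt N$, where $\xi$ is a fixed bounded random variable of variance one and arbitrary mean.

**Assumption 2 (A2).** The inputs and filters are fixed independently of the graphs. The supports $\Omega_i$ are disjoint and have size $S$, and every $\delta_i$ is positive.

**Assumption 3 (A3).** The nonzero magnitudes within each $x_i$ differ by at most a factor $\Gamma\ge1$, and $R^{-1}\sum_i|h_{i0}|\ge\theta>0$.

Assumption (A1) covers rescaled, uncentered adjacency matrices of Erdős–Rényi graphs with fixed edge probability in $(0,1)$. It does not cover sparse graphs or Laplacian shifts. Assumption (A3) is used only for the lower bound. The supports are not supplied to (2).

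### B. Main results

Define $\phi(t)=R^{-1}\sum_ie^{-t\delta_i^2}$. For $d\in\{1,2\}$, let $\kappa_d$ be the unique positive solution of
$$\kappa_d=R\,\phi(\kappa_d)^d. \tag{5}$$
Since $e^{-t}\le\phi(t)\le1$, we have $\kappa_d\le R\le\kappa_de^{2\kappa_d}\le e^{3\kappa_d}$. Thus $\frac13\log R\le\kappa_d\le R$.

**Theorem 1 (lower bound).** *Assume (A1)–(A3) and let $d\in\{1,2\}$. There are constants $c_0,C_0,c>0$ such that, if*
$$\kappa_d\ge C_0\log R\qquad\text{and}\qquad N\le c_0RS\kappa_d,$$
*then with probability at least $1-e^{-cN}$ no penalty in $\mathcal F_d$ succeeds. The same holds if, in both (1) and (2), $p_1(t)$ is replaced by $\gamma t$ with $\gamma\ge1$ and $p_2,\dots,p_{L-1}$ by arbitrary polynomials.*

One event excludes all penalties at once, so the penalty may be chosen after seeing the graphs and the solution. The last sentence of the theorem covers the program of [1] as written, with monomial taps and $0/1$ adjacency matrices.

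**Theorem 2 (matching upper bound).** *Assume (A1) and (A2). Set $\beta_i=1$ if $d=1$, and $\beta_i=(1+\delta_i^2/2)^{1/2}$ if $d=2$. If*
$$N\ge CRS\kappa_d,$$
*then with probability at least $1-e^{-cN}$ the penalty (3) succeeds with $\eta_i=0$. On that event it also succeeds for all sufficiently small $\eta_i\ge0$.*

*Proofs:* See the Appendix.

The weights for $d=2$ use the unknown $\delta_i$. Their purpose is to show that Theorem 1 is tight.

Informally, the mechanism is as follows. A dual certificate $\lambda$ must be close to $\pm1$ on the seeds of a source with small $\delta_i$. The identity tap then nearly exhausts the dual constraint at those nodes in *every* graph, which forces $|[A_j\lambda]_v|\lesssim\delta_i$. The typical size of $[A_j\lambda]_v$ is $\sqrt{RS/N}$. So each source with $\delta_i^2\lesssim RS/N$ imposes about $RS$ extra constraints, and balancing their total against $N$ gives (5) with $d=1$. Adapted weights remove these constraints except between pairs of weak sources, which gives $d=2$.

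**Corollary 1.** *Assume (A1), (A2) and the amplitude condition in (A3). Fix $L$ and let $R\to\infty$, with $S$ arbitrary. For each entry $N^\star$ below, with probability tending to one, no penalty in the class succeeds if $N\le cN^\star$, and the penalty of Theorem 2 succeeds if $N\ge CN^\star$.*

| Filters | $N^\star$ for $\mathcal F_1$ | $N^\star$ for $\mathcal F_2$ |
|---|---|---|
| Independent standard Gaussian taps, normalized | $SR^{(L+3)/(L+1)}$ | $SR^{(L+1)/L}$ |
| Weak diffusion, $0<\delta_i\le R^{-1/2}$ | $SR^2$ | $SR^2$ |

*Proof:* In the second row, $|h_{i0}|\ge1/2$ and $\phi(\kappa_d)\ge1/e$, so $\kappa_d\asymp R$.

In the first row, $\delta_i^2$ has the $\mathrm{Beta}(\frac{L-1}2,\frac12)$ law, so $\mathbb E\phi(t)\asymp t^{-(L-1)/2}$ for $t\ge1$. Take $t=R^{2/(2+d(L-1))}$, which gives $R(\mathbb E\phi(t))^d\asymp t$. The variable $R\phi(t)$ is a sum of independent terms in $[0,1]$ with mean at least $ct\to\infty$. Chernoff's inequality therefore gives $R\phi(t)^d\asymp t$ with probability tending to one.

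The fixed point of a decreasing function lies between any point and its image, so $\kappa_d\asymp t$. Also $R^{-1}\sum_i|h_{i0}|\ge R^{-1}\sum_ih_{i0}^2\to1/L$ in probability. Theorems 1 and 2 now apply. ∎

With Gaussian taps and common weights, the exponent of $R$ is $5/3$, $3/2$ and $7/5$ for $L=2,3,4$. Sources therefore cost more than seeds, and for large $R$ an additional tap makes recovery easier. The experiments in [1] show both trends, although they use small graphs and a log-det heuristic and so lie outside our assumptions.

Theorem 2 and the next section rest on the following null space property, also proved in the Appendix.

**Lemma 1.** *Assume (A1). There are $c_*,c>0$ with the following property. Fix block weights $t_b\in[0,1]$ and numbers $\tau,\rho\ge1$ such that*
$$R+\tau\rho^2+\sum_be^{-\tau t_b^2}\le c_*N. \tag{6}$$
*With probability at least $1-e^{-cN}$, every nonzero $z\in\ker\Phi$ satisfies $\sum_bt_b\|z_b\|>\rho\|z\|$.*

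**Remark 1 (Known supports).** Assume (A1) and (A2). Put $t_b=0$ on the $2RS$ blocks $w_v,u_{iv}$ with $v\in\Omega_i$, and $t_b=1$ elsewhere. Take $\rho=1$ and $\tau=C\log R$. Lemma 1 shows that with known supports the linear equations alone determine $Z^\star$ once $N\ge CRS$. The factor $\kappa_d$ is therefore entirely due to the supports being unknown.

## V. Demixing Below the Threshold

### A. Merging the common tap

The first construction treats the identity tap separately:
$$\min_z\ \|w\|_1+\sum_j\|U_j\|_{2,1}\quad\text{subject to}\quad\Phi z=y. \tag{7}$$

**Proposition 1.** *Assume (A1) and $N\ge CRS\log R$. With probability at least $1-e^{-cN}$, the following holds simultaneously for all linearly independent $S$-sparse inputs and all filters with $\delta_i>0$. Program (7) has a unique solution, from which every $Z_i^\star$ is obtained by linear algebra. The supports may overlap.*

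*Proof:* The true merged vector $z^\star$ is supported on a set $T_0$ of at most $2RS$ blocks. Suppose $z^\star+z$ is feasible and costs no more. The triangle inequality gives
$$\sum_b\|z_b\|\le2\sum_{b\in T_0}\|z_b\|\le3\sqrt{RS}\,\|z\|.$$
Lemma 1 with $t_b=1$ and $\tau=C\log R$ forces $z=0$.

The nonzero rank-one matrix $U_i^\star$ determines the line spanned by $x_i$. By linear independence, $w^\star=\sum_ih_{i0}x_i$ has a unique decomposition along these lines. This gives the zeroth column of each $Z_i^\star$. ∎

### B. Correlated graphs

The second construction keeps the penalty (3) and changes the graphs. It shows that independence cannot be dropped from Theorem 1.

**Proposition 2.** *Let $L=2$, let the pair $A',A''$ satisfy (A1), and set $A_j=\cos\alpha_j\,A'+\sin\alpha_j\,A''$ for distinct $\alpha_j\in[0,\pi/2]$. Under (A2), if $N\ge CRS$, the penalty $\sum_j\|Z_j\|_{2,1}$ succeeds with probability at least $1-e^{-cN}$.*

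*Proof:* Map each row $(a,u)$ of $Z_j$ isometrically to $(a,u\cos\alpha_j,u\sin\alpha_j)\in\mathbb R^3$. Let $z_v$ be the sum of these images at node $v$. The constraint becomes $\Phi z=y$ for the merged operator of $A',A''$. The cost is at least $\sum_v\|z_v\|$, with equality at $Z^\star$.

If a feasible $Z$ costs no more than $Z^\star$, then $\zeta=z-z^\star$ satisfies
$$\sum_v\|\zeta_v\|\le2\sum_{v\in\Omega}\|\zeta_v\|\le2\sqrt{RS}\,\|\zeta\|.$$
Hence $\|\zeta\|_1\le4\sqrt{RS}\|\zeta\|$. Lemma 1 for two graphs, with $t_b=1$ and $\tau$ a large constant, gives $\zeta=0$.

The triangle inequality is then an equality at every node, so each summand is a nonnegative multiple of $z_v^\star$. For $v\notin\Omega$ all summands vanish. For $v\in\Omega_i$, the vector $z_v^\star$ lies only in the $i$th image plane, because $\delta_i>0$. Thus $Z=Z^\star$. ∎

The angles may be arbitrarily close. For Gaussian taps and comparable amplitudes, these nearly identical weighted graphs need $O(RS)$ nodes, whereas independent graphs need order $SR^{5/3}$ with the same penalty. The comparison concerns noiseless recovery only.

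## VI. Conclusions

Under (A1)–(A3), and when $\kappa_d\ge C_0\log R$, invariant convex demixing has a threshold of exact order $RS\kappa_d$. Nearly linear guarantees in $R$ therefore cannot be extended to unknown supports on these graphs by tuning the weights or by choosing a tighter invariant norm. The obstruction is not information-theoretic, since (7) removes it. Sparse graphs, Laplacian shifts, growing $L$ and sharp constants are not settled here.

## Appendix

We use the standard norm bound [20, Cor. 4.4.8]. Under (A1), the matrices $W_j=A_j-(\mathbb E\xi)\mathbf 1\mathbf 1^\top/\sqrt N$ satisfy
$$\mathbb P\big(\|W_j\|>C(1+t)\big)\le4e^{-Nt^2},\qquad t>0. \tag{8}$$

### A. Proof of Theorem 1

Write $\kappa=\kappa_d$ and $\vartheta=\theta/\Gamma\le1$. Since $C_0\log2\le\kappa\le R\le N$, a large $C_0$ makes $\kappa$, $R$ and $N$ large.

#### 1) Selecting the weak sources

Let $n(s)=|\{i:\delta_i^2\le s\}|$. Then
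$$R\phi(\kappa)=\int_0^\infty\kappa e^{-\kappa s}n(s)\,ds\le2\max_sn(s)e^{-\kappa s/2}.$$
Let $s_0$ attain the maximum. Put $B=\{i:\delta_i^2\le s_0\}$, $k=|B|$ and $\delta^2=s_0+1/R$. Since $\kappa\le R$,
$$\frac kR\,e^{-\kappa\delta^2/2}\ge\frac{\phi(\kappa)}4\ge\frac{\kappa}{4R}.$$
It follows that $k\ge\kappa/4$ and $\kappa\delta^2\le2\log R$, so $\delta^2\le2/C_0$. By enlarging $C_0$ we may assume
$$k\ge\max\{4\Gamma^2,8/\vartheta\},\qquad4\Gamma^2\delta^2\le1.$$

Set $J=\{1,\dots,R\}$ if $d=1$, and $J=B$ if $d=2$. In both cases (5) gives
$$|J|\,k\,e^{-\kappa\delta^2/2}\ge R^2(\phi(\kappa)/4)^d\ge R\kappa/16. \tag{9}$$

#### 2) Dual certificate

Let $\bar x_i=Sx_i/\|x_i\|_1$. Its nonzero magnitudes lie in $[1/\Gamma,\Gamma]$ and sum to $S$. For $\lambda\in\mathbb R^N$, write $\mathcal M^*\lambda=(Y_1,\dots,Y_R)$. The first two columns of $Y_j$ are $\lambda$ and $\gamma A_j\lambda$, where $\gamma=1$ in the Chebyshev basis. Nothing about the other columns will be used.

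**Lemma 2.** *If a penalty in $\mathcal F_d$ succeeds, there are $\lambda\ne0$ and $\sigma_i\ge0$ such that*
$$Y_i^\top\bar x_i=S\sigma_ih_i,\qquad\|Y_j^\top\Pi\bar x_i\|\le S\sigma_i\quad\text{for all }\Pi. \tag{10}$$
*The inequality holds for all $i,j$ when $d=1$, and for $j=i$ when $d=2$.*

*Proof:* For $d=1$, optimality gives $\lambda$ with $Y_j\in\partial f(Z_j^\star)$ for all $j$. Put $S\sigma_i=f(\bar x_ih_i^\top)>0$. For every unit vector $h$,
$$\langle Y_j,\Pi\bar x_ih^\top\rangle\le f(\Pi\bar x_ih^\top)=S\sigma_i,$$
with equality at $j=i$, $\Pi=I$, $h=h_i$. This proves (10) and shows that $\lambda\ne0$.

For $d=2$, let $\mathcal K$ be the convex hull of all tuples $(\Pi_iZ_i^\star O_i)_{i\le R}$. It is symmetric and spans the whole space, so it has nonempty interior. The point $Z^\star$ has maximal Frobenius norm in $\mathcal K$ and hence lies on its boundary.

Since $F\le F(Z^\star)$ on $\mathcal K$, the feasible affine space meets $\mathcal K$ only at $Z^\star$. By separation, some nonzero linear functional vanishes on $\ker\mathcal M$ and is maximized over $\mathcal K$ at $Z^\star$. It has the form $\mathcal M^*\lambda$. Maximizing over each pair $(\Pi_i,O_i)$ separately gives (10), with $S\sigma_i=\langle Y_i^\top\bar x_i,h_i\rangle$. ∎

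#### 3) Necessary conditions on the certificate

**Lemma 3.** *After a positive rescaling of $\lambda$, there are disjoint sets $P,Q\subset\Omega$ with $|P|\ge\vartheta kS/16$ and $|Q|\ge\vartheta RS/8$ such that:*

*(i) $0<|\lambda_v|\le1$ on $P$, and $\vartheta/2\le|\lambda_v|\le1$ on $Q$;*

*(ii) for each $j\in J$, fewer than $2S$ nodes $v\in P$ have $|[A_j\lambda]_v|>4\Gamma\delta$.*

*Proof:* Let $\ell$ be the $S$th largest of the numbers $|\lambda_v|$, and define
$$X=\sum_v(|\lambda_v|-\ell)_+,\quad X_i^+=\sum_{v\in\Omega_i}(|\lambda_v|-\ell)_+,\quad X_i^-=\sum_{v\in\Omega_i}(\ell-|\lambda_v|)_+.$$
Moving $\bar x_i$ onto the $S$ largest entries of $\lambda$, with matching signs, gives $S\sigma_i\ge S\ell+X/\Gamma$. The first coordinate of the equality in (10) then yields
$$|h_{i0}|\Big(S\ell+\frac X\Gamma\Big)\le S\sigma_i|h_{i0}|=|\langle\lambda,\bar x_i\rangle|\le S\ell+\Gamma X_i^+-\frac{X_i^-}\Gamma. \tag{11}$$
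For $i\in B$ we have $|h_{i0}|\ge1-\delta^2\ge3/4$. Sum (11) over $B$, using $\sum_iX_i^+\le X$ and $k\ge4\Gamma^2$, to get
$$\frac{k}{2\Gamma}X+\frac1\Gamma\sum_{i\in B}X_i^-\le kS\ell\delta^2.$$
If $\ell=0$, then $X=0$ and $\lambda=0$, a contradiction. Rescale so that $\ell=1$. Then
$$X\le2\Gamma S\delta^2\le S,\qquad\sum_{i\in B}X_i^-\le\Gamma kS\delta^2.$$
Moreover, $\sigma_i\ge1$ for all $i$, and (11) gives
$$\sigma_i\le\frac{1+2\Gamma^2\delta^2}{1-\delta^2}\le1+4\Gamma^2\delta^2\qquad(i\in B). \tag{12}$$

*Choice of $P$.* Fewer than $S$ nodes have $|\lambda_v|>1$. At most $kS/2$ seeds of sources in $B$ have $|\lambda_v|<1-2\Gamma\delta^2$. Hence at least $kS/4$ seeds satisfy $1-2\Gamma\delta^2\le|\lambda_v|\le1$. Let $P$ consist of $\lfloor\vartheta kS/8\rfloor$ of them.

*Choice of $Q$.* By (11) and (A3),
$$\Gamma\sum_{v\in\Omega}|\lambda_v|\ge\sum_i|\langle\lambda,\bar x_i\rangle|\ge\theta RS.$$
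In the sum $\sum_{v\in\Omega}|\lambda_v|$, terms above $1$ contribute at most $S+X\le2S$, and terms below $\vartheta/2$ contribute at most $\vartheta RS/2$. So at least $\vartheta RS/4$ seeds have $\vartheta/2\le|\lambda_v|\le1$. Let $Q$ consist of those outside $P$. This proves (i).

*Proof of (ii).* Fix $j\in J$. The inequality in (10) holds for this $j$ and some $i\in B$. If (ii) fails, there are $S$ nodes of $P$ on which $\operatorname{sign}(\lambda_v)[A_j\lambda]_v$ has a common sign and magnitude above $4\Gamma\delta$. Move $\bar x_i$ onto these nodes with the signs of $\lambda$. The first two coordinates of $Y_j^\top\Pi\bar x_i$ give
$$\sigma_i^2>(1-2\Gamma\delta^2)^2+16\Gamma^2\delta^2\ge1+12\Gamma^2\delta^2\ge(1+4\Gamma^2\delta^2)^2.$$
This contradicts (12). ∎

#### 4) Union bound: excluding all certificates

Arrange $J$ into $\lfloor|J|/2\rfloor$ disjoint pairs, and let $D_m=A_j-A_{j'}$ for the $m$th pair. The entries above the diagonals of these matrices are independent and symmetrically distributed. By (8), all $\|D_m\|\le C$ except with probability $4Re^{-N}$.

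*Discretization.* Suppose this norm bound holds and $\lambda,P,Q$ are as in Lemma 3. Let $g$ be $\lambda$ rounded away from zero to multiples of $1/R$ on $P\cup Q$, and zero elsewhere. Let $\nu$ equal $\lambda$ outside $P\cup Q$, and zero on $P\cup Q$. Then
$$\|\lambda-g-\nu\|^2\le S/R\le S\delta^2,$$
so $D_m(\lambda-g-\nu)$ has at most $CS$ entries of magnitude above $\delta$. Together with Lemma 3(ii), this shows that all but $C_1RS$ pairs $(m,v)$ with $v\in P$ satisfy
$$\big|[D_mg]_v+[D_m\nu]_v\big|\le9\Gamma\delta. \tag{13}$$

There are at most $(4R+1)^{RS}$ possible triples $(P,Q,g)$. Fix one with the sizes in Lemma 3 and with $|g_u|\ge\vartheta/2$ on $Q$. We bound the unconditional probability that some $\nu$ supported outside $P\cup Q$ satisfies (13) with at most $C_1RS$ exceptions.

*Many entries need correction.* Call $(m,v)$, with $v\in P$, *large* if $|[D_mg]_v|>9\Gamma\delta$. Condition on the entries indexed by $P\times P$. The variables $\sqrt N[D_mg]_v$ are then independent. Each is a constant plus a sum $\sum_{u\in Q}\zeta_ug_u$, where the $\zeta_u$ are independent differences of two independent copies of $\xi$.

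For an integer $1\le r\le|Q|$, split $Q$ into $r$ groups of size at least $|Q|/(2r)$. Each group sum is symmetric, has variance at least $cRS/r$, and has fourth moment at most $C$ times its squared variance. By the Paley–Zygmund inequality, it is at least $c_1\sqrt{RS/r}$ with probability at least $c_1$, for a constant $c_1\le1/e$.

The full sum is therefore at least $c_1\sqrt{rRS}$ with probability at least $c_1^r$. The same holds for its negative, so we may use the sign that agrees with the conditioned constant. Choose
$$r=1+\Big\lfloor\Big(\frac{9\Gamma\delta}{c_1}\Big)^2\frac N{RS}\Big\rfloor,$$
so that $c_1\sqrt{rRS}>9\Gamma\delta\sqrt N$.

If $c_0$ is small, $N\le c_0RS\kappa$ gives $(r-1)\log(1/c_1)\le\kappa\delta^2/2$. In particular $r\le1+\log R\le|Q|$, and each pair is large with conditional probability at least $c_1e^{-\kappa\delta^2/2}$. By (9), the conditional expected number of large pairs is at least $c_2RS\kappa$.

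The constants $C_1$ and $c_2$ do not depend on $c_0$ or $C_0$. Put $M=\lfloor c_2RS\kappa/2\rfloor$, and choose $c_0$ small and $C_0$ large enough that
$$M\ge100N,\qquad M\ge4C_1RS,\qquad2(4R+1)^{RS}\le e^{M/32}.$$
By Chernoff's inequality, there are at least $M$ large pairs except with probability $e^{-M/4}$.

*The remaining coordinates cannot correct them.* Condition on all entries indexed within $P\cup Q$, and select $M$ large pairs. For at least $3M/4$ of them, (13) requires $[D_m\nu]_v$ to have sign strictly opposite to $[D_mg]_v$.

The $M$ corresponding rows, restricted to columns outside $P\cup Q$, are still independent symmetric vectors. Represent them as $\varepsilon_1q_1,\dots,\varepsilon_Mq_M$, with fair signs $\varepsilon_n$ independent of each other and of the $q_n$. Condition on the $q_n$.

Homogeneous half-spaces in $\mathbb R^N$ have VC dimension $N$. By Sauer's lemma, the sets $\{n:\langle q_n,\nu\rangle>0\}$ take at most $(eM/N)^N$ values as $\nu$ varies. Each such set prescribes the value that $\varepsilon_n$ must take for pair $n$ to have the required sign. By Hoeffding's inequality, at least $3M/4$ of these prescriptions are met with probability at most $e^{-M/8}$. A suitable $\nu$ thus exists with probability at most
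$$(eM/N)^Ne^{-M/8}\le e^{-M/16}.$$

Summing over the triples, the probability that any penalty in $\mathcal F_d$ succeeds is at most
$$4Re^{-N}+2(4R+1)^{RS}e^{-M/16}\le4Re^{-N}+e^{-M/32}\le e^{-cN}.\qquad∎$$

### B. Proofs of Lemma 1 and Theorem 2

#### 1) Concentration of the merged operator

Let $\Phi_0$ be the operator (4) with $W_j$ in place of $A_j$.

**Lemma 4.** *There is $c>0$ such that, if $R\le cN$, every fixed unit vector $z$ satisfies*
$$\mathbb P\big(\big|\|\Phi_0z\|^2-1\big|>1/4\big)\le e^{-cN}.$$

*Proof:* Write $\psi=\Phi_0z=w+\sum_j\psi_j$, where $\psi_j$ is the contribution of graph $j$. Put $G=\|\psi\|^2$.

*Mean.* Let $\bar W$ be $W_j$ with its diagonal removed, and fix $n\le2L$. Wigner's moment calculation [21, Sec. 2.1] shows that each diagonal entry of $\mathbb E\bar W^n$ equals the $n$th semicircle moment plus $O(N^{-1/2})$.

For an off-diagonal entry, a contributing walk uses each of its edges at least twice. Since its endpoints differ, it uses some edge an odd number of times, hence at least three times. It therefore has at most $(n-1)/2$ distinct edges and at most $(n-3)/2$ vertices besides its endpoints. The entry is thus $O(N^{-3/2})$.

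Since $W_j-\bar W=-(\mathbb E\xi)I/\sqrt N$, orthonormality of the $p_l$ gives
$$\big\|\mathbb E[p_l(W_j)p_{l'}(W_j)]-\mathbb 1_{\{l=l'\}}I\big\|\le CN^{-1/2}\qquad(0\le l,l'<L).$$
Consequently $\|\mathbb E\psi_j\|\le CN^{-1/2}\|U_j\|_F$ and $\mathbb E\|\psi_j\|^2=(1+O(N^{-1/2}))\|U_j\|_F^2$. By independence and $\sum_j\|U_j\|_F\le\sqrt R$,
$$|\mathbb EG-1|\le C\sqrt{R/N}\le1/8.$$

*Fluctuations.* We use the following consequence of [19, Thm. 2]. Let $G$ be a function of independent variables, let $G_e$ result from resampling variable $e$, and let $V=\sum_e\mathbb E'(G_e-G)^2$, where $\mathbb E'$ averages over the resampling. Then for $q\ge2$,
$$\|G-\mathbb EG\|_{L^q}^2\le16q\,\|V\|_{L^{q/2}}. \tag{14}$$

Put $\Lambda=1+\max_j\|W_j\|$. Resampling edge $\{u,v\}$ of graph $j$ replaces $W=W_j$ by $W'=W+E$. Here $E$ is a multiple of $e_ue_v^\top+e_ve_u^\top$ with $\|E\|\le C/\sqrt N$, so $\|W'\|\le C\Lambda$. We have
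$$W'^n-W^n=\sum_{n_1+n_2=n-1}W'^{n_1}EW^{n_2}=\sum_{n_1+n_2=n-1}W^{n_1}EW^{n_2}+\sum_{n_1+n_2+n_3=n-2}W^{n_1}EW'^{n_3}EW^{n_2}.$$

Write $\psi_j=\sum_{n<L}W^nr_n$ with $\|r_n\|\le C\|U_j\|_F$, and expand
$$G_e-G=2\langle\psi,\psi'-\psi\rangle+\|\psi'-\psi\|^2.$$
Then $|G_e-G|$ is at most a constant times a sum of boundedly many terms of the three kinds below. In them, $\mathbf a=W^{n_1}\psi$ and $\mathbf b=W^{n_2}r_n$ do not depend on the edge:
$$|\mathbf a^\top E\mathbf b|\le CN^{-1/2}(|\mathbf a_u\mathbf b_v|+|\mathbf a_v\mathbf b_u|),$$
$$|\mathbf a^\top EW'^{n_3}E\mathbf b|\le CN^{-1}\Lambda^{n_3}\|\mathbf a\|(\mathbf b_u^2+\mathbf b_v^2)^{1/2},$$
$$\|W'^{n_1}E\mathbf b\|^2\le CN^{-1}\Lambda^{2n_1}(\mathbf b_u^2+\mathbf b_v^2).$$
Square these bounds and sum over $\{u,v\}$. The first two kinds contribute at most $CN^{-1}\Lambda^{2L}G\|U_j\|_F^2$, and the third at most $CN^{-1}\Lambda^{4L}\|U_j\|_F^4$. Summing over $j$ gives
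$$V\le CN^{-1}\Lambda^{4L}(G+1).$$

By (8) and $R\le N$, we have $\|\Lambda^{4L}\|_{L^q}\le C$ for $q\le N$. Let $\mu=\|G-\mathbb EG\|_{L^q}$, which is finite. Inequality (14) and Cauchy–Schwarz give
$$\mu^2\le C(q/N)(\mu+3).$$
For $q=c'N$ with $c'$ small, this implies $\mu\le1/(8e)$. The hypothesis $R\le cN$ ensures $q\ge2$ when $c$ is small. Markov's inequality now gives $\mathbb P(|G-\mathbb EG|>1/8)\le e^{-q}$. ∎

#### 2) Null space property: proof of Lemma 1

Let $\mathcal U$ be the space of merged vectors in which $w$ and every column of every $U_j$ is a multiple of $\mathbf 1$. Its dimension is at most $RL$. The identity
$$A_j^n-W_j^n=\sum_{m<n}W_j^m(A_j-W_j)A_j^{n-1-m}$$
shows that the range of $\Phi-\Phi_0$ lies in $\operatorname{span}\{W_j^m\mathbf 1:j\le R,\ m<L\}=\Phi_0\mathcal U$. Hence
$$\Phi z=0\quad\Longrightarrow\quad\Phi_0(z+z')=0\ \text{ for some }z'\in\mathcal U. \tag{15}$$

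Give block $b$ the cost $\omega_b=\tau t_b^2$, and put $s=200\tau\rho^2$. Let $H=\{b:\omega_b<1\}$. By (6), $|H|\le ec_*N$ and $s\le200c_*N$. Call a set $T$ of blocks outside $H$ *admissible* if its total cost is at most $2s$. The number of admissible sets is at most
$$e^{2s}\prod_b(1+e^{-\omega_b})\le e^{401c_*N}.$$

For each admissible $T$, the vectors supported on $H\cup T$, together with $\mathcal U$, span a space of dimension at most $Cc_*N$. Its unit sphere has a $1/4$-net of size at most $9^{Cc_*N}$. The largest absolute value of a quadratic form on the sphere is at most twice that on the net. For small $c_*$, Lemma 4 and a union bound therefore give, with probability at least $1-e^{-cN}$,
$$\tfrac12\|\zeta\|^2\le\|\Phi_0\zeta\|^2\le\tfrac32\|\zeta\|^2 \tag{16}$$
for all $\zeta$ in all these spaces.

Suppose that $\Phi z=0$, $\|z\|=1$ and $\sum_bt_b\|z_b\|\le\rho$. Sort the blocks outside $H$ by decreasing $\|z_b\|/\sqrt{\omega_b}$. Cut the list into consecutive sets $T_1,T_2,\dots$ of cost between $s$ and $2s$, the last possibly smaller. This is possible because $\omega_b\le s$.

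Each ratio in $T_{m+1}$ is at most the cost-weighted average of the ratios in $T_m$. Therefore
$$\|z_{T_{m+1}}\|\le\sqrt{2/s}\sum_{b\in T_m}\sqrt{\omega_b}\,\|z_b\|,\qquad\text{so}\qquad\sum_{m\ge2}\|z_{T_m}\|\le\rho\sqrt{2\tau/s}=0.1.$$
Thus $\hat z=z_{H\cup T_1}$ has norm at least $0.9$. Each of its columns has at most $|H|+2s\le N/2$ nonzero entries, so $\operatorname{dist}(\hat z,\mathcal U)\ge\|\hat z\|/\sqrt2$. By (15) and (16),
$$0\ge\|\Phi_0(\hat z+z')\|-\sum_{m\ge2}\|\Phi_0z_{T_m}\|\ge0.45-0.1\sqrt{3/2}>0,$$
a contradiction. ∎

#### 3) Sufficient conditions: proof of Theorem 2

For $i\ne j$, put $t_{ij}^2=\delta_i^2$ if $d=1$, and $t_{ij}^2=(\delta_i^2+\delta_j^2)/2$ if $d=2$. In both cases $\beta_j^2-\beta_i^2h_{i0}^2\ge t_{ij}^2>0$. Cauchy–Schwarz gives
$$\beta_j\|(a,u)\|\ge\beta_i|h_{i0}|\,|a|+t_{ij}\|u\|. \tag{17}$$

Assign weight $t_{ij}$ to the block $u_{jv}$ when $v\in\Omega_i$ and $j\ne i$. Assign weight one to all other blocks. Take $\rho=4\sqrt{RS}$ and $\tau=K\kappa_d$, where $K\ge2$. By (5) and $\kappa_d\ge\frac13\log R$,
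$$\sum_be^{-\tau t_b^2}\le SR^2\phi(\kappa_d)^d+2NRe^{-K\kappa_d}\le RS\kappa_d+2NR^{1-K/3}.$$
Choosing first $K$ and then $C$ large makes (6) hold whenever $N\ge CRS\kappa_d$. We work on the event of Lemma 1.

Let $F=\sum_j\beta_j\|Z_j\|_{2,1}$. Take $0\ne\Delta\in\ker\mathcal M$, with rows $\Delta_j[v]=(a_{jv},u_{jv})$ and merged vector $z$. We show that the directional derivative $F'(\Delta)$ at $Z^\star$ is positive.

A node $v\notin\Omega$ contributes
$$\sum_j\beta_j\|\Delta_j[v]\|\ge2^{-1/2}\Big(|w_v|+\sum_j\|u_{jv}\|\Big).$$
At a node $v\in\Omega_i$, substitute $a_{iv}=w_v-\sum_{j\ne i}a_{jv}$ and apply (17). Its contribution is
$$\beta_i\operatorname{sign}(x_{iv})\langle h_i,\Delta_i[v]\rangle+\sum_{j\ne i}\beta_j\|\Delta_j[v]\|\ \ge\ -\beta_i\|(w_v,u_{iv})\|+\sum_{j\ne i}t_{ij}\|u_{jv}\|.$$
Let $T_0$ consist of the $2RS$ blocks $w_v,u_{iv}$ with $v\in\Omega_i$. Since $\beta_i^2\le3/2$,
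$$\sqrt2\,F'(\Delta)\ge\sum_{b\notin T_0}t_b\|z_b\|-\sqrt{3RS}\,\|z\|\ge\sum_bt_b\|z_b\|-4\sqrt{RS}\,\|z\|.$$
By Lemma 1, this is positive if $z\ne0$.

If $z=0$, then all $u_{jv}$ vanish and $\sum_ja_{jv}=0$ at every node. In that case
$$F'(\Delta)\ge\sum_{v\notin\Omega}\sum_j|a_{jv}|+\sum_i\sum_{v\in\Omega_i}\sum_{j\ne i}(\beta_j-\beta_i|h_{i0}|)\,|a_{jv}|.$$
All coefficients are positive, and the right side can vanish only if $\Delta=0$.

By continuity and compactness, $F'(\Delta)\ge\epsilon\|\Delta\|_F$ on $\ker\mathcal M$ for some $\epsilon>0$. Convexity gives $F(Z^\star+\Delta)\ge F(Z^\star)+\epsilon\|\Delta\|_F$, so $F$ succeeds. Nuclear norms are Lipschitz, so adding them with sufficiently small weights preserves the unique minimizer. ∎
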